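# A One-Gambler Proof of Anytime-Valid Certification for Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The e-RWSC rule of Singh and Ray Chowdhury (2026) samples responses from a language model until one final answer is certified as dominant. Its main guarantee is that a non-dominant answer is ever certified with probability at most $\alpha$, for any predictable bets and any number of answers. Each answer's test starts at a random time and receives a random share of the error budget. The original proof therefore conditions on each starting time, applies Ville's inequality at a random threshold, and recombines countably many conditional bounds. We show that these steps can all be dropped. We follow the net profit of a single gambler who holds every bet on a non-dominant answer. This profit is never below $-1$, is at least $1/\alpha-1$ when an error occurs, and has nonpositive mean. These three facts prove the full theorem, without a union bound or any martingale theorem. We also recover the rule's $\log(1/\alpha)/d_{\mathrm{KL}}$ certification time using the strong law for coin tosses as the only limit theorem.

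## 1 Introduction

Self-consistency (Wang et al., 2023) improves a language model by sampling many responses and voting over their final answers. Sampling is expensive, so one would like to stop once the winner is clear, while controlling the chance of a premature verdict. Singh and Ray Chowdhury (2026) achieve this with e-RWSC. The rule opens a betting account for each new answer, weights the accounts in order of appearance, and certifies an answer when its weighted wealth reaches $1/\alpha$. Their Theorem 1 bounds the probability of a false certification by $\alpha$.

The difficulty is that the data decide which accounts are opened, when, and with what weights. If the weights were fixed in advance, one could add the weighted accounts of the non-dominant answers into one supermartingale. Here, a sum over all such answers involves weights that are not yet known. A sum over the answers seen so far jumps upward at each new arrival. The original proof instead treats one answer at a time, conditionally on its arrival, and most of its length goes into setting up and removing this conditioning.

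We add up *profits* rather than *wealths*. An account has zero profit on opening, whatever its weight and opening time. New arrivals then leave the total unchanged, and each weight is already known by the time it matters. Our *contributions* are the following.

***(i)*** We prove the certification theorem at full strength from one pathwise inequality and one expectation. The proof invokes neither Ville's inequality nor the optional stopping theorem, and it never conditions on a random time (Section 3; complete proof in Appendix A).

***(ii)*** We shorten the proof of the accompanying efficiency result, removing both the Kelly lemma and the martingale strong law. The limit for the stopping time, previously obtained in probability, holds almost surely (Section 3.1).

**Related work.** The rule and its two guarantees are due to Singh and Ray Chowdhury (2026), whose proofs are the only earlier ones we know. Cordero-Encinar and Duncan (2025) and Ota et al. (2026) certify the modal answer by different rules, both through Ville's inequality.

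The ideas we combine have clear precedents. Letting a gambler quit on reaching a target is the classical argument behind the inequality of Ville (1939). Acciaio et al. (2013) and Gushchin (2014) obtain maximal inequalities by taking expectations of pathwise ones. Controlling familywise error through an average of the null e-values appears in Vovk and Wang (2021), and Hartog and Lei (2025, Theorem 2.5) do so uniformly over time for a fixed finite family. The expression $1+\sum_i w_i(e_i-1)$ is the general admissible way to merge e-values (Wang, 2025). Closest to our argument, de Heide (2026) handles growing families of hypotheses using the fact that this expression ignores coordinates equal to one. There, the arrivals and weights are deterministic. Weights chosen on arrival are also used in prediction with a growing set of experts (Mourtada and Maillard, 2017). Our observation is that the same cancellation handles the data-dependent arrivals and weights of e-RWSC, after which a direct computation finishes the proof.

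## 2 Answer-Level Betting and Sequential Stopping

Fix a prompt $x$. Responses $y_1,y_2,\dots$ and their reward scores are drawn i.i.d., and $\mathcal F_n$ records the first $n$ of them. The final answer $A_n$ of response $y_n$ lies in a countable set of strings. Write
$$
X_n^{(a)}=\mathbf 1\{A_n=a\},\qquad \theta_a=\mathbb P(A_n=a)=\mathbb E\bigl[X_n^{(a)}\mid\mathcal F_{n-1}\bigr].
$$
Given a threshold $p^\dagger\in(0,1)$, call $a$ *dominant* if $\theta_a>p^\dagger$ and *null* otherwise.

**Per-answer accounts.** Let $\sigma_a$ be the time at which $a$ first appears, and fix $c\in(0,1)$. The bets $\lambda_n^{(a)}\in[0,c/p^\dagger]$ are *predictable*, meaning that $\lambda_n^{(a)}$ is $\mathcal F_{n-1}$-measurable. The wealth of $a$ evolves as
$$
E_{\sigma_a}^{(a)}=1,\qquad
E_n^{(a)}=E_{n-1}^{(a)}\Bigl(1+\lambda_n^{(a)}\bigl(X_n^{(a)}-p^\dagger\bigr)\Bigr)\quad\text{for } n>\sigma_a. \tag{1}
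$$
Each factor lies in $[1-c,\,1/p^\dagger]$, so $0<E_n^{(a)}\le (p^\dagger)^{-n}$.

**Stopping rule.** If $a$ is the $j$-th distinct answer to appear, put $J(a)=j$ and give it the weight $\pi_j=\frac1j-\frac1{j+1}$. The weights handed out thus total at most $1$. For a level $\alpha\in(0,1)$, say that $a$ *crosses* at time $n\ge\sigma_a$ if
$$
\pi_{J(a)}E_n^{(a)}\ge 1/\alpha .
$$
The rule halts at the first crossing and certifies an answer that crossed. If the budget $N_{\max}\in\mathbb N\cup\{\infty\}$ runs out first, it halts without a certificate. We denote the halting time by $N$. For the analysis, wealths and crossings are defined along the whole infinite sequence of responses.

## 3 Anytime-Valid Certification from Net Profit

Every certification is a crossing. A bound on null crossings therefore covers all budgets at once, even if sampling continues after a first certificate.

**Theorem 1 (Anytime-valid certification; Singh and Ray Chowdhury, 2026).** *Let $\alpha,p^\dagger,c\in(0,1)$. Whatever the answer distribution and the predictable bets in $[0,c/p^\dagger]$,*
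$$
\mathbb P\bigl(\text{some answer with }\theta_a\le p^\dagger\text{ ever crosses}\bigr)\le\alpha .
$$
*In particular, under any budget $N_{\max}\in\mathbb N\cup\{\infty\}$, a null answer is certified with probability at most $\alpha$.*

*Proof sketch.* A gambler with one unit of cash deposits $\pi_{J(a)}$ in the account of each null answer $a$ when it appears. She follows the prescribed bets and quits at the first null crossing. Her profit is always at least $-1$, and it is at least $1/\alpha-1$ once she has quit. None of her bets is favorable, so her expected profit is at most zero. Hence she quits with probability at most $\alpha$. Appendix A gives the complete proof.

**Remark 1.** The gambler knows which answers are null. This is legitimate because the null answers form a deterministic set, and she appears only in the analysis.

**Comparison with the original proof.** Both proofs use that the weights total at most one and that a single bet on a null answer has nonpositive mean gain. The table lists what each needs beyond these two facts.

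| Issue | Singh and Ray Chowdhury (2026) | This proof |
|---|---|---|
| Random starting times | Identify the law of the later samples given $\mathcal F_{\sigma_a}$, on $\{\sigma_a<\infty\}$ | A new account has zero profit |
| Random weights | Bound each crossing probability conditionally, at a random threshold, then remove the conditioning | The same observation |
| Unboundedly many answers | Countable union bound, then Tonelli's theorem | One sum with at most $n$ terms |
| Uniformity in time | Cite Ville's inequality for each answer | Stop betting at the first error |

### 3.1 Efficiency of reward-informed bets

Theorem 1 allows any predictable bets. The particular bets of e-RWSC estimate the Kelly (1956) bet $\lambda^\star(\theta)=\frac{\theta-p^\dagger}{p^\dagger(1-p^\dagger)}$. For $n>\sigma_a$, they are
$$
\lambda_n^{(a)}=\mathrm{clip}\Bigl(\lambda^\star\bigl(\widehat\theta_{n-1}^{(a)}\bigr),\,0,\,\frac c{p^\dagger}\Bigr),
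\qquad
\widehat\theta_{n-1}^{(a)}=\frac{\sum_{i=\sigma_a+1}^{n-1}X_i^{(a)}+m\,S_{n-1}(x,a)}{n-1-\sigma_a+m}. \tag{2}
$$
Here $m>0$ is fixed, and $S_{n-1}(x,a)\in[0,1]$ is the reward-weighted vote share of $a$ among the first $n-1$ responses. Its exact form plays no role below.

**Proposition 1 (Growth rate and certification time).** *Use the bets (2). Suppose that $\theta=\theta_{a^\star}>p^\dagger$ and $\lambda^\star(\theta)\le c/p^\dagger$. Let $N_{a^\star}(\alpha)$ be the first crossing time of $a^\star$, and put*
$$
d=d_{\mathrm{KL}}(\theta\,\|\,p^\dagger)=\theta\log\frac{\theta}{p^\dagger}+(1-\theta)\log\frac{1-\theta}{1-p^\dagger}>0 .
$$
*Almost surely, $N_{a^\star}(\alpha)$ is finite for every $\alpha$, and*
$$
\lim_{n\to\infty}\lambda_n^{(a^\star)}=\lambda^\star(\theta),\qquad
\lim_{n\to\infty}\frac{\log E_n^{(a^\star)}}{n}=d,\qquad
\lim_{\alpha\to0}\frac{N_{a^\star}(\alpha)}{\log(1/\alpha)}=\frac1d .
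$$
*If also $p^\dagger\ge\frac12$ and $N_{\max}=\infty$, then $\mathbb P(N\ne N_{a^\star}(\alpha))\le\alpha$, and $N/\log(1/\alpha)\to1/d$ almost surely as $\alpha\to0$.*

This is Proposition 1 of Singh and Ray Chowdhury (2026), where the last limit is proved in probability. We make explicit that the claims about $N$ need an unlimited budget, since $N\le N_{\max}$. The original proof splits the log-wealth into a drift and a martingale. This is unnecessary: once the empirical frequency of $a^\star$ converges along a path, the three displayed limits follow deterministically. The proof is in Appendix A.

## 4 Conclusion

The validity of e-RWSC reduces to the fact that one gambler cannot expect to profit from bets that are never favorable. Counting her net profit makes the random arrival times and weights drop out, together with the conditioning that the original proof needs to handle them. The algorithm is unchanged, and so is the meaning of its certificate, which concerns how often the model gives an answer and not whether that answer is true.

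## Appendix A: Deferred Proofs

**Proof of Theorem 1.** Let $T\le\infty$ be the first time a null answer crosses. We may assume that all bets after time $T$ are zero: this leaves $T$ unchanged, and the bets stay predictable because $\{T<n\}\in\mathcal F_{n-1}$. Let $\mathcal N_n$ be the set of null answers among $A_1,\dots,A_n$, and define the net profit
$$
V_n=\sum_{a\in\mathcal N_n}\pi_{J(a)}\bigl(E_n^{(a)}-1\bigr),\qquad V_0=0,
$$
which is bounded for each $n$. The wealths are nonnegative and the weights total at most $1$. If $T\le n$, the answer that crossed still has $\pi_{J(a)}E_n^{(a)}\ge1/\alpha$. So on every path,
$$
V_n\ \ge\ \frac{\mathbf 1\{T\le n\}}{\alpha}-1. \tag{3}
$$
An answer first seen at time $n$ has $E_n^{(a)}=1$ and adds nothing to $V_n$. Hence, by (1),
$$
V_n-V_{n-1}=\sum_{a\in\mathcal N_{n-1}}\pi_{J(a)}E_{n-1}^{(a)}\lambda_n^{(a)}\,\bigl(X_n^{(a)}-p^\dagger\bigr).
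$$
Everything in this finite sum except the $X_n^{(a)}$ is determined by $\mathcal F_{n-1}$. Conditioning on $\mathcal F_{n-1}$ therefore replaces each $X_n^{(a)}$ by $\theta_a\le p^\dagger$, which makes every term nonpositive. Thus $\mathbb E V_n\le\mathbb E V_{n-1}\le\dots\le0$, and (3) gives $\mathbb P(T\le n)\le\alpha$. Let $n\to\infty$. $\qquad\blacksquare$

**Remark 2.** Singh and Ray Chowdhury also phrase their theorem as holding with probability *greater than* $1-\alpha$. This strict form follows as well. The weights handed out by time $T$ total at most $1-\frac1{T+1}$, and $V_n=V_T$ for $n\ge T$. So $\mathbf 1\{T\le n\}/(T+1)$ may be added to the right side of (3). This gives $\mathbb P(T<\infty)/\alpha+\mathbb E\bigl[\mathbf 1\{T<\infty\}/(T+1)\bigr]\le1$, which forces $\mathbb P(T<\infty)<\alpha$.

**Proof of Proposition 1.** We drop the superscript $a^\star$. The condition $\lambda^\star(\theta)\le c/p^\dagger$ reads $\theta-p^\dagger\le c(1-p^\dagger)$, so $\theta<1$. By the strong law for i.i.d. Bernoulli variables, $\frac1n\sum_{i\le n}X_i\to\theta$ almost surely. In steps (i) and (ii), fix a path on which this holds.

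*(i) Bets and growth.* Since $\theta>0$, we have $\sigma_{a^\star}<\infty$. The vote shares are bounded, so (2) gives $\widehat\theta_n\to\theta$ and then $\lambda_n\to\lambda^\star(\theta)$. The two possible values of the $n$-th factor in (1) therefore have positive limits:
$$
1+\lambda_n(1-p^\dagger)\to\frac{\theta}{p^\dagger},\qquad 1-\lambda_np^\dagger\to\frac{1-\theta}{1-p^\dagger}.
$$
It follows that
$$
\log\frac{E_n}{E_{n-1}}=X_n\log\frac{\theta}{p^\dagger}+(1-X_n)\log\frac{1-\theta}{1-p^\dagger}+o(1),
$$
and averaging yields $\frac1n\log E_n\to d$.

*(ii) Certification time.* Put $L_n=\log(\pi_{J(a^\star)}E_n)=nd+o(n)$ and $t=N_{a^\star}(\alpha)$. Then $t$ is finite because $L_n\to\infty$, and $t\to\infty$ as $\alpha\to0$ because each $L_n$ is finite. Dividing $L_{t-1}<\log(1/\alpha)\le L_t$ by $t$ gives $\log(1/\alpha)/t\to d$.

*(iii) Stopping time.* Let $p^\dagger\ge\frac12$ and $N_{\max}=\infty$. Every answer other than $a^\star$ is then null. So $N=N_{a^\star}(\alpha)$ outside the event $B_\alpha$ that a null answer ever crosses at level $\alpha$, and $\mathbb P(B_\alpha)\le\alpha$ by Theorem 1. The bets (2) do not depend on $\alpha$, so the events $B_\alpha$ shrink as $\alpha\downarrow0$, and their intersection has probability zero. Almost surely, then, $N=N_{a^\star}(\alpha)$ for all sufficiently small $\alpha$, and step (ii) gives the limit. $\qquad\blacksquare$
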